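\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\begin{center}
{\Large\textbf{Spurious seasonality and the non-ergodic fractional Ornstein-Uhlenbeck process with periodic mean}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $X$ solve $dX_t=(L(t)+\alpha X_t)dt+dB^H_t$, where $B^H$ is a fractional Brownian motion with $0<H<1$ and $L$ is a bounded, non-constant periodic function with Fourier coefficients $c_k$. We ask whether one trajectory can show that the drift depends on time at all, that is, whether the model can be consistently tested against the autonomous equations $dX_t=b(X_t)dt+dB^H_t$ with Lipschitz $b$. If $L$ is known up to its phase, this is always possible in the ``ergodic'' case $\alpha<0$. In the ``non-ergodic'' case $\alpha>0$, we prove that it is possible if and only if $\sum_{k\ge1}k^{2H-1}(\log k)|c_k|^2=\infty$. When the series converges, the law of the whole trajectory, averaged over the phase, is equivalent to a mixture of autonomous laws, although every periodic law is singular to every autonomous one. For the parametric model $L=\sum_{i=1}^p\mu_i\phi_i$ with $\alpha>0$, a consistent test exists if and only if the span of the $\phi_i$ contains no pair $\cos2\pi kt$, $\sin2\pi kt$ with $k\geq1$.
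\end{abstract}

\noindent{\bf 2010 AMS Classification Numbers:} 60G22; 60G30; 60H10; 62M07.

\section{Introduction}

A periodic term in the drift is the usual way to put seasonal effects into a stochastic differential equation, and its estimation has been studied both for Brownian noise and for fractional Brownian motion (fBm). A non-constant estimate of this term is normally read as evidence that something outside the system acts on it periodically. In dimension one this reading seems safe, because an autonomous scalar differential equation has no non-constant periodic solution. We show that it can fail for an explosive process, however long the process is observed.

Our object is the fractional Ornstein-Uhlenbeck process with periodic mean,
\begin{equation}\label{forced}
X_0=0,\qquad dX_t=(L(t)+\alpha X_t)dt+dB^H_t,\quad t\ge0,
\end{equation}
where $B^H$ is an fBm with $0<H<1$, $\alpha\neq0$, and $L$ is real, measurable, bounded and $1$-periodic. Functions that agree almost everywhere are identified. In the parametric model, $L=\sum_{i=1}^p\mu_i\phi_i$ with known bounded orthonormal functions $\phi_i$. The following is known about \eqref{forced}.
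\begin{itemize}
\item ``Ergodic'' case $\alpha<0$: the parameter $(\mu,\alpha)$ is estimated in \cite{DFK} for $H=\frac12$ and in \cite{DFW,BEV} for $H>\frac12$. For Brownian noise, a change point test is given in \cite{DFKK}, and an unknown period is estimated in \cite{HK}.
\item ``Non-ergodic'' case $\alpha>0$: Shevchenko and Woerner \cite{SW} for $H>\frac12$, and Belfadli, Es-Sebaiy and Farah \cite{BEF} for $H\ge\frac12$, prove that the least squares estimator (LSE) $(\hat\mu_n,\hat\alpha_n)$ is strongly consistent and study its limit law. Thus $L$ can be recovered although $X$ grows exponentially.
\end{itemize}

These results assume the periodic forcing. To our knowledge, it has not been asked whether the data can confirm it when $\alpha>0$. We therefore compare \eqref{forced} with the autonomous equations
\begin{equation}\label{auto}
X_0=0,\qquad dX_t=b(X_t)dt+dB^H_t,\qquad b:\R\to\R\ \text{Lipschitz}.
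\end{equation}
Let $P_L$ and $Q_b$ be the laws of \eqref{forced} and \eqref{auto} on $C([0,\infty))$, and let $\F_n=\sigma(X_t,t\le n)$. We call a set $\mathcal L$ of periodic means \emph{detectable} if there are events $A_n\in\F_n$ such that
\[
P_L(A_n)\to1\ \text{ for all }L\in\mathcal L,\qquad Q_b(A_n)\to0\ \text{ for all Lipschitz }b.
\]
No uniformity is required, and $\alpha$ and $H$ are treated as known. Write $e_k(t)=e^{2\pi\ii kt}$, $c_k=\int_0^1Le_{-k}\,dt$ and $L^\tau=L(\cdot+\tau)$, and consider the condition
\begin{equation}\label{cond}
\sum_{k\ge1}k^{2H-1}(\log k)\,|c_k|^2<\infty .
\end{equation}
It holds for every $L$ of bounded variation, and for every $L$ if $H<\frac12$. For $H\ge\frac12$ it fails for the continuous function $\sum_{j\ge1}j^{-2}\cos(2\pi2^{j^3}t)$. We prove three results, in which $L$ is non-constant.
\begin{itemize}
\item If $\alpha>0$, the set $\{L^\tau:0\le\tau<1\}$ is detectable if and only if \eqref{cond} fails. Under \eqref{cond} there are smooth Lipschitz drifts $b_\sigma$ for which $\int_0^1P_{L^\tau}d\tau$ and $\int_0^1Q_{b_\sigma}d\sigma$ have the same null sets (Theorems \ref{thm-equiv} and \ref{thm-rough}).
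\item If $\alpha>0$, the non-constant means of the parametric model form a detectable set if and only if the span of the $\phi_i$ contains no pair $\cos2\pi kt$, $\sin2\pi kt$ with $k\ge1$ (Theorem \ref{thm-param}). So the model with monthly indicator functions can be told from an autonomous equation, and the model with the trigonometric basis cannot.
\item If $\alpha<0$, the set $\{L^\tau:0\le\tau<1\}$ is always detectable (Theorem \ref{thm-erg}).
\end{itemize}

The obstruction is that an explosive path carries its own clock. Since $\alpha^{-1}\log|X_t|-t$ converges, a periodic function of time can be imitated by a log-periodic function of the state. For Markov diffusions, clocks of this kind belong to the theory of non-trivial tail $\sigma$-fields of Fristedt and Orey \cite{FO} and R\"osler \cite{Ro}, and log-periodic functions are familiar from discrete scale invariance \cite{So}. Excluding consistent tests by comparing mixtures is a classical idea, see Kraft \cite{Kr}. A different source of spurious seasonality, neglected seasonal unit roots, is described in \cite{FHL}. The main difficulty here is that the offset of the clock depends on the whole future of the path, so Girsanov's theorem does not apply to it directly.

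Section 2 collects pathwise and Fourier estimates. Section 3 constructs the drifts $b_\sigma$ and proves the equivalence of the two mixtures. Section 4 constructs the consistent tests. The Appendix contains the facts about fBm that we use.

The letter $C$ stands for a finite constant whose value may vary. It never depends on the running indices $j,k,m,n,t$. In almost sure statements it may depend on the path.

\section{Some almost sure properties and Fourier estimates}

We work on $C([0,\infty))$ with coordinate process $X$. A \emph{drift} is a measurable function $a(t,x)$, Lipschitz in $x$ uniformly in $t$, with $a(\cdot,0)$ bounded. The equation $X_0=0$, $dX_t=a(t,X_t)dt+dB^H_t$ has exactly one solution for each continuous path of the noise. We denote its law by $P^a$. Under $P^a$ we write $B$ for the fBm $X-\int_0^\cdot a(t,X_t)dt$. Integrals of piecewise $C^1$ functions against continuous paths are defined by integration by parts.

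Put $s=H-\frac12$, fix $\gamma$ with $\max(s,0)<\gamma<\min(H,\frac12)$, and set
\[
[u]_n=\sup_{[n,n+1]}|u|+\sup_{n\le r<t\le n+1}\frac{|u_t-u_r|}{(t-r)^\gamma},\qquad
|f|_r^2=\int_\R|\hat f(\lambda)|^2|\lambda|^{2r}d\lambda,
\]
where $\hat f(\lambda)=\int f(t)e^{-\ii\lambda t}dt$. We write $\|u\|_T$ for the Cameron-Martin norm of $\int_0^\cdot u\,dt$ on $[0,T]$, and $I_T(u)=\int_0^T\K u\,dW$ for the associated It\^o integral (see the Appendix). The index $T$ is omitted when $T=\infty$.

\begin{lemma}\label{lem-noise}
Almost surely, $[B]_n=o(n)$, and $t^{-1}\int_0^te_k\,dB\to0$ as $t\to\infty$ for every $k\in\Z$.
\end{lemma}
\begin{proof}
The variables $[B-B_n]_n$ are integrable and identically distributed, so they are $o(n)$ by the Borel-Cantelli lemma. By \eqref{spectral}, the Gaussian variable $\int_0^ne_k\,dB$ has variance $O(n+n^{2H})$ for fixed $k$, so it is also $o(n)$ almost surely. Both claims follow, the first by taking $k=0$.
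\end{proof}

\begin{lemma}\label{lem-clock}
Let $\alpha>0$ and consider the drift $\alpha x+g(t,x)$, where $g$ is bounded and $\frac\alpha2$-Lipschitz in $x$. Put $\zeta_t=\alpha^{-1}\log|X_t|-t$, with $\zeta_t=0$ if $X_t=0$. Almost surely, $|X_t|\le Ce^{\alpha t}$, $\zeta_t$ has a finite limit $\zeta_\infty$, and for all large $n$ the path has no zero in $[n,n+1]$ and
\begin{equation}\label{clock}
[\zeta-\zeta_\infty]_n\le Cne^{-\alpha n}.
\end{equation}
\end{lemma}
\begin{proof}
Let $v_r=g(r,X_r)+\alpha B_r$, which is $O(1+r)$. Variation of constants gives $X_t=\xi e^{\alpha t}+Y_t$, where
\[
\xi=\int_0^\infty e^{-\alpha r}v_r\,dr,\qquad Y_t=B_t-\int_t^\infty e^{\alpha(t-r)}v_r\,dr .
\]
By Lemma \ref{lem-noise}, $[Y]_n\le C(1+n)$. If $\xi\ne0$, put $\zeta_\infty=\alpha^{-1}\log|\xi|$. Then $\zeta_t-\zeta_\infty=\alpha^{-1}\log(1+e^{-\alpha t}Y_t/\xi)$ for large $t$, which gives \eqref{clock}.

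It remains to show that $\xi\neq0$ almost surely. Let $X^y$ be the solution driven by $B_t+y\min(t,1)$. For $y>y'$, the difference $D=X^y-X^{y'}$ satisfies $D'=q_tD+(y-y')1_{[0,1]}$ with $q_t\in[\frac\alpha2,\frac{3\alpha}2]$, so it grows exponentially. A solution with $\xi=0$ grows at most linearly. Hence, for almost every path $B$, at most one $y$ gives $\xi(X^y)=0$. By Fubini's theorem there is a $y$ with $\xi(X^y)\ne0$ almost surely. The laws of $X^y$ and $X$ are equivalent by Lemmas \ref{lem-norm} and \ref{lem-girsanov}.
\end{proof}

Fix a smooth non-decreasing function $\Phi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For an integer $\ell\ge1$ let $\chi_\ell=\Phi-\Phi(\cdot-\ell)=\Phi'*1_{[0,\ell]}$. This function is supported in $[0,\ell+1]$, and
\begin{equation}\label{window}
|\hat\chi_\ell(\nu)|\le C\,\frac{\min(\ell,|\nu|^{-1})}{(1+|\nu|)^{3}},\qquad
\int_\R\chi_\ell\,G\,dt=\ell\int_0^1G\,dt\quad\text{for $1$-periodic }G,
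\end{equation}
with $C$ independent of $\ell$.

\begin{lemma}\label{lem-block}
Let $|r|<\frac12$. For finitely many complex numbers $a_k$, $k\ne0$, and integers $\ell(k)\ge1$,
\[
\Big|\sum_ka_k\chi_{\ell(k)}e_k\Big|_r^2\le C\sum_k|a_k|^2|k|^{2r}\ell(k),
\]
where $C$ depends only on $r$ and $\Phi$.
\end{lemma}
\begin{proof}
The sum $\sum_k(1+|\lambda-2\pi k|)^{-2}$ is bounded in $\lambda$. By the Cauchy-Schwarz inequality, the left side is therefore at most
\[
C\sum_k|a_k|^2\int(1+|\nu|)^2|\hat\chi_{\ell(k)}(\nu)|^2\,|2\pi k+\nu|^{2r}d\nu .
\]
By \eqref{window}, the part $|\nu|\le\pi|k|$ of the integral is at most $C|k|^{2r}\ell(k)$. On the remaining part the integrand is at most $C|\nu|^{-6}|2\pi k+\nu|^{2r}$, whose integral is $C|k|^{2r-5}$ by scaling.
\end{proof}

\section{Equivalence with autonomous equations}

Throughout this section $\alpha>0$ and \eqref{cond} holds. Let $S_0=0$ and
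\[
S_j=\sum_k\min\{1,(2-2^{1-j}|k|)_+\}\,c_ke_k,\qquad j\ge1 .
\]
These are de la Vall\'ee Poussin means of $L$, so $\sup|S_j|\le3\sup|L|$ (see \cite{Ka}). For an integer $M\ge1$ put $\delta=(\log2)/M$ and
\[
F(t,\sigma)=\sum_{j\ge1}\Phi(t-Mj)\,(S_j-S_{j-1})(t+\sigma),\qquad t,\sigma\in\R .
\]
Then $F=0$ for $t\le M$. For $Mj\le t\le M(j+1)$ we have $2^j\le e^{\delta t}$ and
\[
F(t,\sigma)=(1-\Phi(t-Mj))S_{j-1}(t+\sigma)+\Phi(t-Mj)S_j(t+\sigma).
\]
So $F(t,\cdot)$ is a trigonometric polynomial of degree at most $e^{\delta t}$, and Bernstein's inequality gives
\begin{equation}\label{bern}
|\partial_t^qF(t,\sigma)|\le Ce^{q\delta t},\qquad q=0,1,2,
\end{equation}
with $C$ independent of $M$ and $\sigma$. Define
\begin{equation}\label{drift}
g_\sigma(x)=F(\alpha^{-1}\log|x|,\sigma),\quad g_\sigma(0)=0,\qquad b_\sigma(x)=\alpha x+g_\sigma(x).
\end{equation}
The function $g_\sigma$ is smooth and bounded, and $|g_\sigma'|\le Ce^{-\alpha M}$ once $\delta\le\alpha$. We fix $M$ so large that $\delta\le\alpha/5$ and $|g'_\sigma|\le\alpha/2$. If $L$ is a trigonometric polynomial, then simply $b_\sigma(x)=\alpha x+L(\alpha^{-1}\log|x|+\sigma)$ for large $|x|$.

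We compare two families of equations. Put
\[
a^1_\sigma(t)=F(t,\sigma),\qquad a^2_\sigma(t)=g_\sigma(X_t),
\]
and let $P^i_\sigma$ be the law of the solution of $dX_t=(\alpha X_t+a^i_\sigma(t))dt+dB^H_t$, $X_0=0$. Thus $P^2_\sigma=Q_{b_\sigma}$. Lemma \ref{lem-clock} applies to all these laws.

\begin{lemma}\label{lem-energy}
{\rm(i)} For all real $z$ and $\sigma$, $\|F(\cdot+z,\sigma)-L^{z+\sigma}\|<\infty$.

{\rm(ii)} Under each $P^i_\sigma$, almost surely, $\|a^2_\varsigma-a^1_{\varsigma+\zeta_\infty}\|<\infty$ for all $\varsigma\in\R$, and
\begin{equation}\label{growth}
\sup_\varsigma\big(\|a^1_\varsigma\|_n+\|a^2_\varsigma\|_n\big)\le Ce^{\delta n}.
\end{equation}
\end{lemma}
\begin{proof}
(i) Take an integer $N\ge|z|+1$. On $t\ge0$ we have $\Phi(t+z+N)=1$, and hence
\[
L(t+z+\sigma)-F(t+z,\sigma)=\sum_{j\ge1}\chi_{Mj+N}(t+z+N)\,(S_j-S_{j-1})(t+z+\sigma)
\]
in $L^2_{\rm loc}$. The first term is smooth with compact support. For $j\ge2$, the frequencies of $S_j-S_{j-1}$ lie in $2^{j-2}<|k|<2^j$, and its coefficients are at most $|c_k|$ in modulus. The norm $|\cdot|_s$ is translation invariant, so we may apply Lemma \ref{lem-block} separately to the even and to the odd $j$. The partial sums then have squared $|\cdot|_s$-norm at most $C+C\sum_{k\ge1}|c_k|^2k^{2s}\log(1+k)$, which is finite by \eqref{cond}. Lemma \ref{lem-norm} gives (i).

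(ii) Put $\varepsilon_t=\zeta_t-\zeta_\infty$. For large $t$,
\[
a^2_\varsigma(t)-F(t+\zeta_\infty,\varsigma)=\varepsilon_t\int_0^1\partial_tF(t+\zeta_\infty+r\varepsilon_t,\varsigma)\,dr .
\]
By \eqref{clock} and \eqref{bern}, uniformly in $\varsigma$,
\[
[a^2_\varsigma-F(\cdot+\zeta_\infty,\varsigma)]_n\le C(1+n)e^{(2\delta-\alpha)n}.
\]
After increasing $C$ this holds for all $n$, since $X$ is locally $\gamma$-H\"older. By Lemma \ref{lem-norm}, $\sup_\varsigma\|a^2_\varsigma-F(\cdot+\zeta_\infty,\varsigma)\|<\infty$. By (i), both $F(\cdot+\zeta_\infty,\varsigma)$ and $F(\cdot,\varsigma+\zeta_\infty)$ are at finite distance from $L^{\varsigma+\zeta_\infty}$. This proves the first claim. For each $z$, \eqref{bern} gives $\sup_\varsigma[F(\cdot+z,\varsigma)]_n\le Ce^{\delta n}$, and \eqref{growth} follows.
\end{proof}

Next we choose versions of the likelihoods that can be evaluated at a random phase. Write $a^i_\varsigma=\sum_ke_k(\varsigma)a^{i,k}$, with adapted coefficients $a^{i,k}$. On $[0,n]$, the number of non-zero terms is bounded in terms of $n$ and $\sup_{[0,n]}|X|$. Let $P_0$ be the law of \eqref{forced} with $L=0$, and let $W^0$ be its Brownian motion. By Lemma \ref{lem-girsanov}, $P^i_\varsigma$ is equivalent to $P_0$ on $\F_n$, with density
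\[
p^i_n(\varsigma)=\exp\Big(\sum_ke_k(\varsigma)\int_0^n\K a^{i,k}\,dW^0-\frac12\|a^i_\varsigma\|_n^2\Big).
\]
The sum has almost surely finitely many non-zero terms, by the local property of the It\^o integral. So $p^i_n$ is jointly measurable, and it is continuous and $1$-periodic in $\varsigma$.

\begin{lemma}\label{lem-ratio}
Let $\{i,i'\}=\{1,2\}$, $\sigma\in\R$ and $\sigma_n=\sigma+(-1)^i\zeta_n$. Then, $P^i_\sigma$-almost surely, $p_n^{i'}(\sigma_n)/p^i_n(\sigma)$ converges to a limit in $(0,\infty)$.
\end{lemma}
\begin{proof}
We work under $P^i_\sigma$, whose Brownian motion is $W=W^0-\int_0^\cdot\K a^i_\sigma\,dt$. Put $u^\varsigma=a^{i'}_\varsigma-a^i_\sigma$. Almost surely, for all $n$ and $\varsigma$,
\begin{equation}\label{loglik}
\lambda_n(\varsigma):=\log\frac{p_n^{i'}(\varsigma)}{p_n^i(\sigma)}=\sum_ke_k(\varsigma)I_n(a^{i',k})-I_n(a^i_\sigma)-\frac12\|u^\varsigma\|_n^2 .
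\end{equation}
Since $|X_t|\le Ce^{\alpha t}$, only the terms with $|k|\le Ce^{\delta n}$ occur. Each $a^{i',k}$ is an average of the functions $e_{-k}(\varsigma)a^{i'}_\varsigma$, so \eqref{growth} gives $\|a^{i',k}\|_n\le Ce^{\delta n}$. Apply \eqref{expineq} with $y=1$ and $x=n+|k|$ to the real and imaginary parts. The Borel-Cantelli lemma, over all pairs $(n,k)$, shows that
\[
|I_n(a^{i',k})|\le C+2(n+|k|)+\|a^{i',k}\|_n^2\le Ce^{2\delta n}
\]
for the terms that occur. Summing over $k$, we get for all $\varsigma,\varsigma'$
\begin{equation}\label{lip}
\|u^\varsigma-u^{\varsigma'}\|_n\le Ce^{3\delta n}|\varsigma-\varsigma'|,\qquad
|\lambda_n(\varsigma)-\lambda_n(\varsigma')|\le Ce^{4\delta n}|\varsigma-\varsigma'| .
\end{equation}
On the other hand, \eqref{clock} gives $|\sigma_n-\sigma_\infty|\le C(1+n)e^{-\alpha n}$, and $\alpha\ge5\delta$. Now write
\[
\lambda_N(\sigma_N)=\sum_{n=0}^{N-1}\big(\lambda_{n+1}(\sigma_{n+1})-\lambda_{n+1}(\sigma_n)\big)+\sum_{n=0}^{N-1}\big(\lambda_{n+1}(\sigma_n)-\lambda_n(\sigma_n)\big).
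\]
The first series converges absolutely by \eqref{lip}. In the second, $\sigma_n$ is $\F_n$-measurable, so the factors $e_k(\sigma_n)$ in \eqref{loglik} can be moved inside the It\^o integrals over $(n,n+1]$. The second sum therefore equals $\int_0^Nv\,dW-\frac12\int_0^Nv^2dt$, where $v$ is the adapted process equal to $\K u^{\sigma_n}$ on $(n,n+1]$. By Lemma \ref{lem-energy}(ii) and \eqref{lip},
\[
\int_0^\infty v^2dt\le2\|u^{\sigma_\infty}\|^2+2\sum_{n\ge0}\|u^{\sigma_n}-u^{\sigma_\infty}\|_{n+1}^2<\infty
\]
almost surely. This estimate is pathwise, so it does not matter that $\sigma_\infty$ depends on the future. A continuous local martingale with finite total quadratic variation converges almost surely, and hence so does the second series.
\end{proof}

\begin{theorem}\label{thm-equiv}
Assume $0<H<1$, $\alpha>0$ and \eqref{cond}, and let $b_\sigma$ be given by \eqref{drift}. Then the measures
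\[
\int_0^1P_{L^\tau}\,d\tau\qquad\text{and}\qquad\int_0^1Q_{b_\sigma}\,d\sigma
\]
are equivalent on the Borel $\sigma$-field of $C([0,\infty))$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem-energy}(i) with $z=0$ and Lemma \ref{lem-girsanov}, $P_{L^\sigma}$ is equivalent to $P^1_\sigma$ for every $\sigma$. It is thus enough to show that the measures $\bar P^i=\int_0^1P^i_\sigma d\sigma$ satisfy $\bar P^i\ll\bar P^{i'}$ whenever $\{i,i'\}=\{1,2\}$. For $K>0$ put
\[
\eta(K)=\int_0^1P^i_\sigma\Big(\sup_n\frac{p^i_n(\sigma)}{p_n^{i'}(\sigma+(-1)^i\zeta_n)}>K\Big)d\sigma .
\]
By Lemma \ref{lem-ratio} and dominated convergence, $\eta(K)\to0$ as $K\to\infty$. For $A\in\F_n$,
\[
\bar P^i(A)\le\eta(K)+K\int_A\int_0^1p_n^{i'}(\sigma+(-1)^i\zeta_n)\,d\sigma\,dP_0=\eta(K)+K\bar P^{i'}(A),
\]
because the inner integral runs over a full period and so does not depend on the shift. The bound is independent of $n$. By the monotone class theorem it extends to all Borel sets $A$. If $\bar P^{i'}(A)=0$, letting $K\to\infty$ gives $\bar P^i(A)=0$.
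\end{proof}

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{thm-equiv}, the following hold.

{\rm(i)} If $P_{L^\tau}(A_n)\to1$ for every $\tau$, then $\int_0^1Q_{b_\sigma}(A_n)d\sigma\to1$. In particular, $\{L^\tau:0\le\tau<1\}$ is not detectable.

{\rm(ii)} Let $H\ge\frac12$, let the $\phi_i$ be $1$, $\sqrt2\cos2\pi kt$ and $\sqrt2\sin2\pi kt$ for $1\le k\le q$, and let $L$ belong to their span. For almost every $\sigma$, the LSE of \cite{BEF} computed from the autonomous equation with drift $b_\sigma$ satisfies, almost surely,
\[
\hat\alpha_n\to\alpha,\qquad\sum_i\hat\mu_{n,i}\phi_i\to L^\tau\quad\text{for some random }\tau .
\]
\end{corollary}
\begin{proof}
Part (i) follows from dominated convergence and absolute continuity. For (ii) we use \cite[Theorem 3.1]{BEF}, which states that $(\hat\mu_n,\hat\alpha_n)\to(\mu,\alpha)$ almost surely in the parametric model when $\alpha>0$ and $H\ge\frac12$. Every $L^\tau$ lies in the span, so the event in (ii) has probability one under every $P_{L^\tau}$. Theorem \ref{thm-equiv} transfers it to almost every $Q_{b_\sigma}$.
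\end{proof}

\section{Consistent tests}

We put $R_t=X_t-\alpha\int_0^tX_r\,dr$, so that $dR_t=L(t)dt+dB_t$ under $P_L$.

We first show that \eqref{cond} is sharp. Suppose that it fails, which forces $s\ge0$. The test will look for high frequencies of $L$ at early times, when an autonomous path still moves too slowly to produce them. For $j\ge1$ let
\[
D_j=\{k:2^{j-1}\le|k|<2^j\},\qquad w_j=\sum_{k\in D_j}|2\pi k|^{2s}|c_k|^2 .
\]
Since $\sum jw_j=\infty$, we can choose integers $1\le\ell_j\le j$ such that $\ell_j=o(j)$ and $V_m:=\sum_{j\le m}\ell_jw_j\to\infty$. With $\kappa$ as in \eqref{spectral}, define for $k\in D_j$
\[
f_k=|2\pi k|^{2s}\chi_{\ell_j}e_k,\qquad h_k=\frac{\kappa}{2\pi\ii k}\,\chi_{\ell_j}e_k .
\]
For $\tau\in[0,1)$ let $\tau^{(j)}=4^{-j}\lfloor4^j\tau\rfloor$ and
\[
f^\tau_m=\sum_{j\le m}\sum_{k\in D_j}c_ke_k(\tau^{(j)})f_k,\qquad
h^\tau_m=\sum_{j\le m}\sum_{k\in D_j}c_ke_k(\tau^{(j)})h_k .
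\]
These functions are real, smooth and supported in $[0,m+1]$. They depend on $\tau$ only through $\tau^{(m)}$.

The phase has to be estimated, and $V_m$ may grow too slowly for a union bound over all phases. The next lemma shows that a phase computed from the later part of the path cannot fit the earlier noise.

\begin{lemma}\label{lem-plug}
Consider a drift $a(t,x)=b(x)+\beta(t)$, with $b$ Lipschitz and $\beta$ bounded. For every $\eta>0$,
\[
\sup_{\hat\tau}P^a\Big(\Big|\int f^{\hat\tau}_m\,dB\Big|>\eta V_m\Big)\longrightarrow0\quad\text{as }m\to\infty,
\]
where the supremum is over all $[0,1)$-valued Borel functions $\hat\tau$ of $(X_t)_{t\ge m+1}$.
\end{lemma}
\begin{proof}
Fix $y\ne0$. By Lemma \ref{lem-girsanov}, the law of $X+yh^\tau_m$ has density
\[
Z^\tau_m=\exp\big(I(v^\tau_m)-\tfrac12\|v^\tau_m\|^2\big),\qquad v^\tau_m=y(h^\tau_m)'+b(X-yh^\tau_m)-b(X),
\]
with respect to $P^a$. Adding $yh_m^\tau$ to the path does not change $\hat\tau$. Summing over the $4^m$ possible values $\tau$ of $\hat\tau^{(m)}$, we obtain
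\begin{equation}\label{evalue}
E[Z^{\hat\tau}_m]=\sum_\tau P^a\big(\hat\tau^{(m)}(X+yh^\tau_m)=\tau\big)=\sum_\tau P^a\big(\hat\tau^{(m)}(X)=\tau\big)=1 .
\end{equation}
Let $\G$ be the covariance operator defined in the Appendix. We claim that $r^\tau_m:=v^\tau_m-y\G f^\tau_m$ satisfies
\begin{equation}\label{rest}
\Xi:=\sup_{m,\tau}\big(|I(r^\tau_m)|+\|r^\tau_m\|^2\big)<\infty\quad\text{almost surely}.
\end{equation}

Consider first the linear part $y((h^\tau_m)'-\G f^\tau_m)$. Put $r_k=h_k'-\G f_k$ and $\omega=2\pi k$. Since $\hat f_k(0)=0$ by \eqref{window}, we have $r_k\in L^2(\R)$. For $k\in D_j$,
\[
\hat r_k(\lambda)=\kappa\big(\lambda/\omega-|\omega/\lambda|^{2s}\big)\hat\chi_{\ell_j}(\lambda-\omega).
\]
On $|\lambda-\omega|\le|\omega|/2$ the bracket is at most $C|\lambda-\omega|/|\omega|$ in modulus, so by \eqref{window} this region contributes at most $C|\omega|^{2s-2}$ to $|r_k|_s^2$. Elsewhere we use $|\hat\chi_{\ell_j}(\lambda-\omega)|\le C|\lambda-\omega|^{-4}$. The singularity $|\lambda|^{-2s}$ at $0$ is integrable, and by scaling the contribution is at most $C|\omega|^{2s-7}$. Hence $E|I(r_k)|\le\|r_k\|\le C|k|^{s-1}$. Since $s<\frac12$ and $(c_k)$ is square summable,
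\begin{equation}\label{linpart}
\sum_{k\ne0}|c_k|\big(\|r_k\|+|I(r_k)|\big)<\infty\quad\text{almost surely}.
\end{equation}

The remaining part of $r^\tau_m$ is $\sum_{j\le m}d^\tau_j$, where $d^\tau_j=b(X-yh^\tau_j)-b(X-yh^\tau_{j-1})$. The process $d^\tau_j$ is adapted, vanishes outside $[0,\ell_j+1]$, and depends on $\tau$ only through $\tau^{(j)}$. The following bounds are uniform in $\tau$. First,
\[
\sup|d^\tau_j|\le C\sum_{k\in D_j}|c_k|/|k|\le C2^{-j/2}.
\]
Next, take $\gamma<\gamma'<\frac12$. The $\gamma'$-H\"older seminorm of $h^\tau_j$ is at most $C\sum_{k\neq0}|c_k||k|^{\gamma'-1}<\infty$. By Gronwall's lemma and Lemma \ref{lem-noise}, applied with $\gamma'$ in place of $\gamma$,
\begin{equation}\label{gronwall}
\text{the $\gamma'$-H\"older norm of $X$ on $[0,\ell_j+1]$ is at most }Ce^{C\ell_j}=2^{o(j)}.
\end{equation}
So the $\gamma'$-H\"older seminorm of $d_j^\tau$ is at most $2^{o(j)}$. Interpolating with the bound on $\sup|d_j^\tau|$ and using Lemma \ref{lem-norm}, we get $\|d^\tau_j\|\le C2^{-\epsilon j}$ with $\epsilon=(1-\gamma/\gamma')/4$. By \eqref{expineq},
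\[
P^a\Big(|I(d^\tau_j)|>2j2^{-\epsilon j}+\tfrac12\,2^{\epsilon j}\|d^\tau_j\|^2\ \text{for some }\tau\Big)\le2\cdot4^je^{-2j},
\]
which is summable. Thus $\sum_j\sup_\tau(\|d_j^\tau\|+|I(d^\tau_j)|)<\infty$ almost surely. Together with \eqref{linpart}, this proves \eqref{rest}.

By \eqref{dual} and Lemma \ref{lem-block} with $r=-s$, we have $I(\G f^\tau_m)=\int f^\tau_m\,dB$ and $\|\G f^\tau_m\|^2\le C_0V_m$, where $C_0$ is deterministic and independent of $y$ and $\tau$. Therefore
\[
\log Z^{\hat\tau}_m\ge y\int f^{\hat\tau}_m\,dB-C_0y^2V_m-\Xi .
\]
Markov's inequality and \eqref{evalue} give
\[
P^a\Big(y\int f^{\hat\tau}_m\,dB>(C_0+2)y^2V_m\Big)\le e^{-y^2V_m}+P^a(\Xi>y^2V_m)\longrightarrow0 .
\]
The bound does not involve $\hat\tau$. Taking $y=\pm\eta/(C_0+2)$ completes the proof.
\end{proof}

\begin{theorem}\label{thm-rough}
Assume $0<H<1$ and $\alpha>0$. The set $\{L^\tau:0\le\tau<1\}$ is detectable if and only if
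\[
\sum_{k\ge1}k^{2H-1}(\log k)|c_k|^2=\infty .
\]
\end{theorem}
\begin{proof}
Necessity is Corollary \ref{cor}(i). Suppose that the series diverges. For integers $m=m_n\le n-1$, put
\[
\hat c_{k,n}=\frac1n\int_n^{2n}e_{-k}\,dR,\qquad
\Delta_n(\vartheta)=\max_{1\le k<2^m,\ c_k\ne0}\big|\hat c_{k,n}/c_k-e_k(\vartheta)\big| .
\]
Under $P_{L^\tau}$ we have $\hat c_{k,n}-c_ke_k(\tau)=\frac1n\int_n^{2n}e_{-k}\,dB$. These errors tend to $0$ by Lemma \ref{lem-noise}, and their joint law does not depend on $\tau$. So we can let $m_n\to\infty$ so slowly that $\Delta_n(\tau)\to0$ in $P_{L^\tau}$-probability for every $\tau$. Let $\hat\tau$ be the smallest minimizer of $\Delta_n$ in $[0,1)$, which is a function of $(X_t)_{n\le t\le2n}$, and set
\[
A_{2n}=A_{2n+1}=\Big\{\int f^{\hat\tau}_m\,dR>V_m/2\Big\}.
\]
By Lemma \ref{lem-plug}, $V_m^{-1}\int f^{\hat\tau}_m\,dB\to0$ in probability under every $P_{L^\tau}$ and every $Q_b$. It remains to examine the drift of $R$.

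Under $P_{L^\tau}$, \eqref{window} gives
\[
\int f^{\hat\tau}_mL^\tau dt=\sum_{j\le m}\ell_j\sum_{k\in D_j}|2\pi k|^{2s}|c_k|^2e_k(\hat\tau^{(j)}-\tau).
\]
If $k\in D_j$, $j\le m$ and $c_k\ne0$, then $|e_k(\hat\tau^{(j)}-\tau)-1|\le2\Delta_n(\tau)+2\pi2^{-j}$. Also $\sum_j\ell_jw_j2^{-j}\le C\sum_jj2^{(2s-1)j}<\infty$. Hence $V_m^{-1}\int f_m^{\hat\tau}L^\tau dt\to1$ in probability, and $P_{L^\tau}(A_n)\to1$.

Under $Q_b$, the drift of $R$ is $u=b(X)-\alpha X$. By \eqref{gronwall}, the periodization $G_j=\sum_{l\in\Z}(\chi_{\ell_j}u)(\cdot+l)$ has $\gamma$-H\"older norm at most $2^{o(j)}$. Apply Parseval's identity to $G_j(\cdot+2^{-j-1})-G_j$. Since $|e_k(2^{-j-1})-1|\ge\sqrt2$ for $k\in D_j$, we get
\[
\sum_{k\in D_j}\Big|\int\chi_{\ell_j}u\,e_k\,dt\Big|^2\le2^{-2\gamma j+o(j)} .
\]
Using the Cauchy-Schwarz inequality twice and $\gamma>s$, we conclude that almost surely
\[
\sup_\tau\Big|\int f^\tau_mu\,dt\Big|\le C\sum_{j\le m}w_j^{1/2}2^{(s-\gamma)j+o(j)}\le CV_m^{1/2}.
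\]
Hence $Q_b(A_n)\to0$.
\end{proof}

We turn to the parametric model. The next lemma expresses that an autonomous equation cannot produce a phase prescribed in advance.

\begin{lemma}\label{lem-shift}
Let $A_n$ be Borel sets of paths that depend only on the restriction to $[1,\infty)$. If
\[
\sup_x\,\mathrm{Leb}\{r\in[0,1]:x(\cdot+r)\in A_n\}\to0,
\]
then $Q_b(A_n)\to0$ for every Lipschitz $b$.
\end{lemma}
\begin{proof}
Let $T>0$. Apply Lemma \ref{lem-girsanov} on $[0,\infty)$ to the drifts $b(x)1_{t\le T}$ and $0$. It shows that the law of $(X_T,B_{T+\cdot}-B_T)$ under $Q_b$ is equivalent to the law of $(B_T,B_{T+\cdot}-B_T)$. The same lemma for the drifts $y1_{t\le T}$ shows that the latter law is equivalent to each of its translates in the first coordinate. Averaging these translates against a positive density, we see that it is equivalent to the product of Lebesgue measure and the law of fBm.

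The path $X_{T+\cdot}$ is a function of $(X_T,B_{T+\cdot}-B_T)$, and this function does not depend on $T$ because the equation is autonomous. So the laws $\Lambda_T$ of $X_{T+\cdot}$, $T>0$, are all equivalent. In particular $\Lambda_1\ll\int_0^1\Lambda_{1+r}dr$. Write $A_n=\{x:x(1+\cdot)\in A_n'\}$. The hypothesis and Fubini's theorem give $\int_0^1\Lambda_{1+r}(A'_n)dr\to0$, and hence $Q_b(A_n)=\Lambda_1(A_n')\to0$.
\end{proof}

\begin{theorem}\label{thm-param}
Assume $0<H<1$ and $\alpha>0$, and let $\mathcal V$ be the span of bounded $1$-periodic functions $\phi_1,\dots,\phi_p$. The set of non-constant elements of $\mathcal V$ is detectable if and only if there is no $k\ge1$ for which both $\cos2\pi kt$ and $\sin2\pi kt$ belong to $\mathcal V$.
\end{theorem}
\begin{proof}
If $\mathcal V$ contains such a pair, it contains all translates of $\cos2\pi kt$, and Corollary \ref{cor}(i) applies. Suppose that it contains none.

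For $K\ge1$ let $\Pi_KL=(c_k)_{0\le k\le K}$. For $z\in\mathbb C^{K+1}$ let $\rho_rz=(e_k(r)z_k)_k$ and $|z|_*=\max_{1\le k\le K}|z_k|$, so that $\Pi_KL^r=\rho_r\Pi_KL$. The subspaces
\[
N_K=\{L\in\mathcal V:\ \rho_r\Pi_KL\in\Pi_K\mathcal V\text{ for all }r\}
\]
decrease with $K$. As $\mathcal V$ is finite dimensional, we can fix $K$ such that $\Pi_K$ is injective on $\mathcal V$ and $N_{K'}=N_K$ for all $K'\ge K$.

Let $L\in N_K$ and $r\in\R$. For each $K'\ge K$, some element of $\mathcal V$ has the same image under $\Pi_{K'}$ as $L^r$. By injectivity this element does not depend on $K'$, so it is $L^r$ itself. Thus the real and imaginary parts of $\int_0^1L^re_{-k}(r)dr=c_ke_k$ lie in $\mathcal V$. Our assumption forces $c_k=0$ for all $k\ge1$, so $N_K$ contains only constants.

It follows that, whenever $|z|_*>0$, the trigonometric polynomial $r\mapsto\mathrm{dist}(\rho_rz,\Pi_K\mathcal V)^2$ is not identically zero, and so has finitely many zeros in $[0,1]$. Put
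\begin{align*}
U(\eta,\epsilon)&=\{z:\ |z|\le1/\eta,\ |z|_*\ge\eta,\ \mathrm{dist}(z,\Pi_K\mathcal V)\le\epsilon\},\\
\psi(\eta,\epsilon)&=\sup_z\,\mathrm{Leb}\{r\in[0,1]:\rho_rz\in U(\eta,\epsilon)\}.
\end{align*}
For fixed $\eta>0$, $\psi(\eta,\epsilon)\to0$ as $\epsilon\to0$. Indeed, only $z$ in the compact set $\{|z|\le1/\eta,\ |z|_*\ge\eta\}$ contribute. If $z^l\to z$ in this set and $\epsilon_l\to0$, then any $r$ with $\rho_rz^l\in U(\eta,\epsilon_l)$ for infinitely many $l$ is one of the finitely many zeros above. The claim follows by dominated convergence.

For $n\ge3$ and $u\in[0,1]$ define
\[
z_{n,u}=\Big(\frac1{n-2}\int_{1+u}^{n-1+u}e_{-k}\,dR\Big)_{0\le k\le K}.
\]
Under $P_L$, the variable $\sup_u|z_{n,u}-\Pi_KL|$ tends to $0$ by Lemma \ref{lem-noise}, and its law does not depend on $L$. Choose $\epsilon_n\to0$ such that it is at most $\epsilon_n$ with probability tending to one. Then choose $\eta_n\to0$ so slowly that $\psi(\eta_n,\epsilon_n)\to0$, and let
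\[
A_n=\{z_{n,u}\in U(\eta_n,\epsilon_n)\text{ for all }u\in[0,1]\}.
\]
For every non-constant $L\in\mathcal V$ we need $|\Pi_KL|_*>0$. This holds if $K$ was also taken so large that $\Pi_K$ is injective on $\mathcal V+\R1$, as we may assume. Then $P_L(A_n)\to1$.

Finally, a change of variables gives $z_{n,1-r}(x(\cdot+r))=\rho_rz_{n,1}(x)$ for every path $x$ and $r\in[0,1]$. So $\mathrm{Leb}\{r\in[0,1]:x(\cdot+r)\in A_n\}\le\psi(\eta_n,\epsilon_n)$, and Lemma \ref{lem-shift} gives $Q_b(A_n)\to0$.
\end{proof}

Taking $\mathcal V=\R L$ shows that $P_L$ is singular to every $Q_b$ when $L$ is non-constant. Thus the two equivalent mixtures of Theorem \ref{thm-equiv} are built from two families in which every member of one is singular to every member of the other.

Our last result shows that the obstruction disappears in the ergodic case.

\begin{theorem}\label{thm-erg}
Assume $0<H<1$ and $\alpha<0$. For every non-constant $L$, the set $\{L^\tau:0\le\tau<1\}$ is detectable.
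\end{theorem}
\begin{proof}
The function $q(t)=\int_{-\infty}^te^{\alpha(t-r)}L(r)dr$ is periodic and Lipschitz. It is non-constant because $q'=\alpha q+L$. Extend $B$ to a two-sided fBm and put $Y_t=\int_{-\infty}^te^{\alpha(t-r)}dB_r$. This is a centered stationary Gaussian process whose covariance tends to $0$ \cite{CKM}, so it is mixing. Under $P_{L^\tau}$,
\begin{equation}\label{ergdec}
X_t=q(t+\tau)+Y_t-e^{\alpha t}(q(\tau)+Y_0).
\end{equation}
Let $\nu_n$ be the normalized occupation measure of $(t\bmod1,X_t)$ over $[0,n]$. Let $\nu^\tau$ be the law of $(U,q(U+\tau)+Y_0)$, where $U$ is uniform on $\R/\Z$ and independent of $Y_0$. Write $d$ for the Wasserstein distance of order one.

By the ergodic theorem for the shift by one period, the occupation measure of $(t\bmod1,Y_t)$ converges almost surely in $d$ to the law of $(U,Y_0)$. The maps $(t,y)\mapsto(t,q(t+\tau)+y)$ are Lipschitz uniformly in $\tau$. By \eqref{ergdec}, there is therefore a sequence $\epsilon_n\to0$ such that the events $A_n=\{\min_\tau d(\nu_n,\nu^\tau)\le\epsilon_n\}$ satisfy $P_{L^\tau}(A_n)\to1$ for every $\tau$.

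Now work under $Q_b$. Suppose that a path satisfies Lemma \ref{lem-noise} and belongs to infinitely many $A_n$. Along a subsequence, $d(\nu_n,\nu^\tau)\to0$ for some $\tau$. The function $\varphi=e_k-1$ vanishes at the integers, so
\[
-\frac1n\int_0^n\varphi'X\,dt=\frac1n\int_0^n\varphi\,b(X)\,dt+\frac1n\int_0^n\varphi\,dB .
\]
Put $\bar b(y)=E[b(y+Y_0)]$ and $q_\tau=q(\cdot+\tau)$. The integrands grow at most linearly in $X$, so we may pass to the limit along the subsequence. This yields $\int_0^1(e_k-1)(q_\tau'-\bar b(q_\tau))dt=0$ for every $k$. All Fourier coefficients of the bounded function $q'_\tau-\bar b(q_\tau)$ are then equal, hence zero. Consequently $\int_0^1(q_\tau')^2dt=\int_0^1\bar b(q_\tau)q_\tau'\,dt=0$ by periodicity, which is impossible since $q$ is non-constant. So almost surely only finitely many $A_n$ occur, and $Q_b(A_n)\to0$.
\end{proof}

\section{Appendix}

Let $\kappa=\Gamma(2H+1)\sin\pi H$. For piecewise $C^1$ functions $f$ with compact support, the spectral representation of fBm gives (see \cite{PT})
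\begin{equation}\label{spectral}
E\Big|\int f\,dB\Big|^2=\frac\kappa{2\pi}\,|f|_{-s}^2 .
\end{equation}
We also use the Volterra representation $B_t=\int_0^tK_H(t,r)dW_r$, where $K_H$ is deterministic and $W$ is a Brownian motion generating the same filtration as $B$ (see \cite{DU,NO}). Let $T\le\infty$. If
\[
\int_0^tu_r\,dr=\int_0^tK_H(t,r)v_r\,dr\quad\text{for all finite }t\le T
\]
with $v\in L^2([0,T])$, then $v$ is unique, and we write $v=\K u$ and $\|u\|_T^2=\int_0^T|v|^2dr$. Otherwise we set $\|u\|_T=\infty$. The operator $\K$ is linear and non-anticipating. Since $\|u\|_T$ is the Cameron-Martin norm of $\int_0^\cdot u\,dt$, for real $u$ we have
\begin{equation}\label{cm}
\|u\|_T=\sup\Big\{\int fu\,dt:\ f\text{ a step function supported in }[0,T],\ E\Big(\int f\,dB\Big)^2\le1\Big\}.
\end{equation}

For adapted $u$ with $\|u\|_T<\infty$ almost surely, put $I_T(u)=\int_0^T\K u\,dW$. If $u$ is real, Markov's inequality for the exponential supermartingale gives
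\begin{equation}\label{expineq}
P\Big(|I_T(u)|>\frac xy+\frac y2\|u\|_T^2\Big)\le2e^{-x},\qquad x,y>0 .
\end{equation}

For smooth $f$ with compact support in $[0,\infty)$, define $\G f$ by $\widehat{\G f}=\kappa|\lambda|^{-2s}\hat f$. We can write $\int f\,dB=\int v\,dW$ with a deterministic $v\in L^2$. Computing $E[B_t\int f\,dB]$ from this and from \eqref{spectral} shows that $v=\K\G f$. Therefore
\begin{equation}\label{dual}
I(\G f)=\int f\,dB,\qquad\|\G f\|^2=\frac\kappa{2\pi}\,|f|^2_{-s}.
\end{equation}

\begin{lemma}\label{lem-norm}
The functional $\|\cdot\|_T$ is lower semicontinuous for convergence in $L^1_{\rm loc}$. If $v\in L^2(\R)$ agrees with $u$ on $[0,T]$, then $\|u\|_T\le C|v|_s$. Moreover, $\|u\|_N\le C\sum_{0\le n<N}[u]_n$ for every integer $N\geq1$ and for $N=\infty$. The constants depend only on $H$ and $\gamma$.
\end{lemma}
\begin{proof}
The first two claims follow from \eqref{cm}, Parseval's identity, the Cauchy-Schwarz inequality and \eqref{spectral}. For the third, it is then enough to show that $v=u1_{[n,n+1)}$ satisfies $|v|_s\le C[u]_n$. If $s\le0$, use $|v|_s^2\le C(\sup|\hat v|^2+\int|\hat v|^2)$. If $s>0$, use
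\[
|v|_s^2=C\int|y|^{-1-2s}\int|v(t+y)-v(t)|^2dt\,dy .
\]
The inner integral is at most $C[u]_n^2\min(1,|y|^{2\gamma})$ because $2\gamma<1$, and the outer integral converges because $\gamma>s$.
\end{proof}

The last lemma is Girsanov's theorem for fBm \cite{DU,NO}, in localized form.

\begin{lemma}\label{lem-girsanov}
Let $a$ and $\tilde a$ be drifts, let $T\le\infty$, and put $u_t=\tilde a(t,X_t)-a(t,X_t)$. If $\|u\|_T<\infty$ almost surely under both $P^a$ and $P^{\tilde a}$, then these laws are equivalent on $\F_T$, and
\[
\frac{dP^{\tilde a}}{dP^a}\Big|_{\F_T}=Z_T:=\exp\big(I_T(u)-\tfrac12\|u\|_T^2\big),
\]
where $I_T$ is computed with the Brownian motion of $P^a$.
\end{lemma}
\begin{proof}
Let $T_N=T\wedge\inf\{t:\|u\|_t\ge N\}$. By Novikov's criterion, $Z_{T_N}P^a$ is a probability under which $W-\int_0^{\cdot\wedge T_N}\K u\,dt$ is a Brownian motion. The corresponding fBm equals $B-\int_0^\cdot u\,dt$ up to time $T_N$. So, under this probability, $X$ solves the equation with drift $\tilde a$ up to $T_N$. Pathwise uniqueness gives, for $A\in\F_T$,
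\[
P^{\tilde a}(A\cap\{\|u\|_T<N\})=\int_{A\cap\{\|u\|_T<N\}}Z_T\,dP^a .
\]
Let $N\to\infty$, and note that $Z_T>0$ almost surely.
\end{proof}

\end{document}
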